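# Bias of Conditional Least Squares via Unscented and Extended Kalman Filters: Sharp Orders for Densely Sampled Diffusions with Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parameters of nonlinear state-space models are often estimated by conditional least squares, with predictions from the extended Kalman filter (EKF) or the unscented Kalman filter (UKF). The unscented transformation is known to improve on linearization over one step. We determine what this gains for the estimator over a long record. The model is a stationary ergodic stochastic differential equation of order $d$ with smooth drift and additive noise. Its position is observed with Gaussian error of fixed known covariance, at spacing $h\to0$, over a horizon $T\to\infty$ that is polynomially bounded in $1/h$. For identifiable models and suitably initialized filters, the drift estimator has asymptotic bias $O(h^{1/(2d)})$ with the EKF and $O(h^{1/d})$ with the UKF. It is efficient if $Th^{1/d}\to0$ and $Th^{2/d}\to0$, respectively. For scalar equations with known diffusion coefficient, we compute the leading bias for every symmetric sigma-point rule. In an explicit model both conditions are necessary, and even exact Gaussian integration does not improve on the order attained by the UKF.

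KEYWORDS: Unscented Kalman filter; conditional least squares; asymptotic bias; hypoelliptic diffusion; measurement error.

## 1. INTRODUCTION

Stochastic differential equations observed partially and with error are a standard modelling tool. Exact predictions are rarely computable, so parameters are often estimated by conditional least squares (CLS) with predictions from the EKF or from the UKF of Julier and Uhlmann (1997). Ahn and Chan (2013) proved that, for a symmetric input with covariance of order $h$, the unscented transformation (UT) approximates a transformed mean with error $O(h^2)$, against $O(h)$ for linearization. They also raised the problem of choosing its tuning parameter $\lambda$. Ahn and Chan (2014) gave conditions under which the UKF estimator inherits the limit theory of exact CLS on a fixed time interval.

These results do not determine how the two estimators compare on a long record, where sampling error decreases and bias does not. Both filters replace the conditional law of the state by a Gaussian law, and a one-step integration bound does not control that error. Filter accuracy has been studied for small noise (Picard 1991) and for nearly Gaussian models (Carrillo, Hoffmann, Stuart and Vaes 2024). Filter-based estimators have been compared by simulation (Kokkala, Solin and Särkkä 2016). For elliptic diffusions with all coordinates observed in noise, Nakakita and Uchida (2019) constructed an efficient drift estimator from local means. We know of no earlier result that identifies the orders of bias of the EKF and UKF estimators.

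We show, with neither noise assumed small, that passing from the EKF to the UKF squares the order of the bias. We also show that no symmetric integration rule improves this order in general. The proof compares the true model with a conditionally Gaussian model, in the sense of Liptser and Shiryaev (2001), for which the approximate filter is exact. It also uses the high-gain scaling of Deza, Busvelle, Gauthier and Rakotopara (1992) and the method of perturbed test functions (Kushner 1984). Section 2 defines the estimators, Section 3 states their properties, and Section 4 concludes.

## 2. MODEL AND FILTERS

Let $d,p\ge1$ and $c=dp$, and write $x=(x^1,\dots,x^d)\in\mathbb R^c$ with blocks in $\mathbb R^p$. Define
$$Ax=(x^2,\dots,x^d,0),\qquad Bu=(0,\dots,0,u),\qquad Cx=x^1.$$
The model is
$$dX_t=\{AX_t+Ba(X_t,\theta_0)\}dt+B\Sigma_0^{1/2}dW_t,\qquad y_k=CX_{kh}+v_k,\quad 0\le k<n.\tag{1}$$
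The $v_k$ are independent $N(0,R)$ vectors, independent of $(X,W)$, and $R>0$ is fixed and known. For $d=1$ this is a general diffusion with additive noise. For $d\ge2$ it is hypoelliptic and partially observed, and $d=2$ covers nonlinear oscillators.

**Definition 1.** A *rule* is a signed measure $\mu$ on $\mathbb R^c$, not depending on $h$, that is invariant under $u\mapsto-u$, has finite absolute moments of all orders, and satisfies $\int d\mu=1$ and $\int uu^\top d\mu=I$.

The UT with $\lambda>-c$ is the rule with mass $\lambda/(c+\lambda)$ at the origin and mass $1/(2c+2\lambda)$ at $\pm\sqrt{c+\lambda}$ times each coordinate vector. Gauss–Hermite rules and exact Gaussian integration, $\mu=N(0,I)$, are other examples (Ito and Xiong 2000).

Fix a trial value $\vartheta=(\theta,\Sigma)$. Given a predicted mean $m_k$ and covariance $\mathbf P_k$, put $\iota_k=y_k-Cm_k$ and apply the Kalman update
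$$m_k^+=m_k+\mathbf K_k\iota_k,\qquad \mathbf P_k^+=\mathbf P_k-\mathbf K_kC\mathbf P_k,\qquad \mathbf K_k=\mathbf P_kC^\top(C\mathbf P_kC^\top+R)^{-1}.$$
Let $f(x)=x+h\{Ax+Ba(x,\theta)\}$ be the Euler map, let $\mathbf L_k$ be the lower Cholesky factor of $\mathbf P_k^+$, and write $u^{\otimes2}=uu^\top$. The *$\mu$-filter* predicts by
$$m_{k+1}=\int f(m_k^++\mathbf L_ku)\,d\mu,\qquad \mathbf P_{k+1}=\int\{f(m_k^++\mathbf L_ku)-m_{k+1}\}^{\otimes2}d\mu+hB\Sigma B^\top .$$
The UKF is the $\mu$-filter of the UT. The EKF instead uses $m_{k+1}=f(m_k^+)$ and $\mathbf P_{k+1}=\nabla f(m_k^+)\mathbf P_k^+\nabla f(m_k^+)^\top+hB\Sigma B^\top$.

For any of these filters, the CLS estimator $(\hat\theta,\hat\Sigma)$ is a global minimizer of
$$L_n(\vartheta)=\frac12\sum_{k<n}\iota_k^\top R^{-1}\iota_k$$
over $\Theta\times\mathcal S$. Both sets are compact and convex, and $\mathcal S$ consists of positive definite matrices. When $\Sigma_0$ is known, we minimize over $\theta$ alone. Lemma 1 in the Appendix shows that these objects are well defined with probability tending to one.

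## 3. PROPERTIES OF THE ESTIMATORS

Put
$$T=nh,\qquad \delta=h^{1/(2d)},\qquad D=\operatorname{diag}(\delta^{d-1}I_p,\dots,\delta I_p,I_p).$$
Since $(A,B)$ is controllable and $(C,A)$ is observable, the equation
$$A\Pi+\Pi A^\top+B\Sigma B^\top=\Pi C^\top R^{-1}C\Pi\tag{2}$$
has a unique positive definite solution $\Pi$, which is smooth in $\Sigma$. With $K_*=\Pi C^\top R^{-1}$, the matrix $M=A-K_*C$ is stable, that is, its eigenvalues have negative real parts.

Write $\dot a=\partial_\theta a$. We assume the following throughout.

1. The function $a$ is smooth in $(x,\theta)$, and each derivative has polynomial growth in $x$, uniformly in $\theta$.
2. The process $X$ is stationary and ergodic, and its marginal law $\pi$ has all moments.
3. The true value $\vartheta_0=(\theta_0,\Sigma_0)$ is interior, $a(\cdot,\theta)=a(\cdot,\theta_0)$ holds $\pi$-a.e. only for $\theta=\theta_0$, and $\mathcal I=\pi(\dot a^\top\Sigma_0^{-1}\dot a)$ is nonsingular at $\theta_0$.
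4. We have $h\to0$, $T\to\infty$, and $T=O(h^{-l})$ for some $l$.
5. The filter starts from $\mathbf P_0=\delta D\Pi D$ and from a mean $m_0$ that does not depend on $\vartheta$. The pair $(X_0,m_0)$ is independent of the subsequent noise, and $\delta^{-1/2}D^{-1}(X_0-m_0)$ is bounded in every $L^q$.

Condition 5 can be met with one preliminary time unit of data, as shown after Lemma 1.

In the theorems, all functions and matrices are evaluated at $\vartheta_0$. Put $\Pi_d=B^\top\Pi B$ and
$$\varphi(x)=\frac12\sum_{i,j=1}^p(\Pi_d)_{ij}\frac{\partial^2a(x)}{\partial x^d_i\partial x^d_j},\qquad Z_T=T^{-1/2}\int_0^T\dot a(X_t)^\top\Sigma_0^{-1/2}dW_t .$$
The martingale central limit theorem gives $Z_T\Rightarrow N(0,\mathcal I)$. We call $\hat\theta$ *efficient* if $\sqrt T(\hat\theta-\theta_0)=\mathcal I^{-1}Z_T+o_p(1)$. This is the expansion of the maximum likelihood estimator based on the whole continuous, noise-free path (Kutoyants 2004).

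**Theorem 1.** *Assume Conditions 1–5, with $\Sigma_0$ either known or estimated. For the EKF,*
$$\hat\theta-\theta_0=T^{-1/2}\mathcal I^{-1}Z_T+\delta\, b_E+o_p(T^{-1/2}+\delta),\qquad b_E=\mathcal I^{-1}\pi(\dot a^\top\Sigma_0^{-1}\varphi).$$
*For every $\mu$-filter, and in particular for the UKF, there is a constant vector $b_\mu$ such that*
$$\hat\theta-\theta_0=T^{-1/2}\mathcal I^{-1}Z_T+\delta^2b_\mu+o_p(T^{-1/2}+\delta^2).$$
*Hence the EKF estimator is efficient if $Th^{1/d}\to0$, and the UKF estimator is efficient if $Th^{2/d}\to0$. When $\Sigma_0$ is estimated, all these filters give $\hat\Sigma-\Sigma_0=O_p\{(\delta/T)^{1/2}+\delta^2\}$.*

*Proof.* See Appendix A. □

**Remark 1.** For $d=1$ the conditions are $nh^2\to0$ for the EKF and $nh^3\to0$ for the UKF. The latter is the classical condition for Euler-based drift estimation without measurement error (Florens-Zmirou 1989). The theorem of Nakakita and Uchida (2019) requires $nh^{3/2}\to0$ at its best tuning, although it also allows state-dependent diffusion and non-Gaussian errors.

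We next compute $b_\mu$ for $p=1$ with $\Sigma_0$ known. A change of the units of time and space gives $\Sigma_0=R=1$. Primes denote derivatives in $x^d$. With $L_*$ the lower Cholesky factor of $\Pi$, define the fourth-moment defect of the rule by
$$\Delta_\mu=3\Pi_d^2-\int(B^\top L_*u)^4d\mu .$$

**Theorem 2.** *Assume Conditions 1–5, with $p=1$ and with $\Sigma_0=R=1$ known. Then*
$$\mathcal I\,b_\mu=\Delta_\mu\,\pi\Big(\frac{\dot a\,a''''}{24}+\frac{\dot a'a'''}{6}\Big)+\Lambda_d\,\pi(\dot a''a'')+\frac{1_{\{d=1\}}}{4}\,\pi(\dot a'a').\tag{3}$$
*The constant $\Lambda_d$ is given by (B.3), depends only on $d$, and is strictly positive. In particular, $\Lambda_1=3/8$.*

*Proof.* See Appendix B. □

**Remark 2.** The three terms in (3) come from the integration rule, the Gaussian approximation, and the Euler step. For the UT,
$$\Delta_\mu=3\Pi_d^2-(c+\lambda)\sum_j(L_*)_{dj}^4 .$$
Thus $b_\mu$ is affine in $\lambda$, and choosing $\lambda$ to minimize $b_\mu^\top\mathcal Ib_\mu$ is an explicit quadratic problem. For $d=1$ we have $\Delta_\mu=2-\lambda$, which vanishes at the customary choice $c+\lambda=3$. For $d=2$ we have $\Delta_\mu=4-\lambda$, which vanishes at $c+\lambda=6$.

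**Theorem 3.** *For every $d$ there is a model satisfying Conditions 1–3, with $p=1$ and $\Sigma_0$ known, in which $b_E\ne0$ and $b_\mu\neq0$ for every rule $\mu$. In this model, under Conditions 4–5, the EKF estimator is efficient if and only if $Th^{1/d}\to0$. The estimator from any $\mu$-filter, including exact Gaussian integration, is efficient if and only if $Th^{2/d}\to0$.*

*Proof.* Take $\Sigma_0=R=1$, choose $\gamma$ so that $A-B\gamma^\top$ is stable, and let
$$a(x,\theta)=-\gamma^\top x+\theta_1+\theta_2\cos x^d,\qquad\theta_0=(0,\epsilon).$$
For small $\epsilon>0$ the drift is strictly contractive in a quadratic norm. There is therefore a stationary ergodic solution with all moments, and $\pi$ tends to a nondegenerate centered Gaussian law as $\epsilon\to0$. For small $\epsilon$, Condition 3 holds and $\pi(\cos x^d)>0$.

The first entry of $\mathcal Ib_E$ is $-\epsilon\Pi_d\,\pi(\cos x^d)/2\ne0$. The first entry of $\mathcal Ib_\mu$ is $\epsilon\Delta_\mu\pi(\cos x^d)/24$. If it vanishes, then $\Delta_\mu=0$, and the second entry is
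$$\epsilon\Lambda_d\,\pi(\cos^2x^d)+\tfrac14 1_{\{d=1\}}\,\pi(\gamma\sin x+\epsilon\sin^2x).$$
This is positive. Indeed, for $d=1$ we have $\gamma>0$ and $\pi(dx)\propto\exp(-\gamma x^2+2\epsilon\sin x)\,dx$, so $\pi(\sin x)>0$. Theorem 1 now gives both equivalences. □

Finally, we compare the filters as predictors of the state. For a filter run at $\vartheta_0$, define the normalized mean squared error
$$\Gamma=\delta^{-1}D^{-1}\Big\{\frac1n\sum_{k<n}(X_{kh}-m_k)^{\otimes2}\Big\}D^{-1}.$$

**Theorem 4.** *Assume Conditions 1–5, and start the EKF and a $\mu$-filter from the same $m_0$. Then $\Gamma_E$ and $\Gamma_\mu$ both tend to $\Pi$ in probability. If $Th^{1/d}\to\infty$, then*
$$\Gamma_E-\Gamma_\mu=\delta^3\big[\pi\{(M^{-1}B\varphi)^{\otimes2}\}+o_p(1)\big].$$

*Proof.* See Appendix C. □

**Remark 3.** The limit matrix is positive semidefinite, and it is nonzero unless $\varphi=0$ $\pi$-a.e. The relative gain in prediction is only of order $\delta^3$, however. Two filters can therefore have nearly identical tracking errors while their parameter estimators have biases of different orders.

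## 4. CONCLUSION

For model (1), the one-step advantage of the UT becomes a full order of accuracy in drift estimation. The bias falls from $O(\delta)$ to $O(\delta^2)$, and the horizon over which efficiency is guaranteed grows from $o(\delta^{-2})$ to $o(\delta^{-4})$. Additional sigma points change the constant, but they cannot in general improve the order. The proofs use additive state noise and a linear Gaussian measurement equation. We make no claim for state-dependent diffusion coefficients or nonlinear sensors.

## REFERENCES

Ahn, K. W., and Chan, K. S. (2013), "On the convergence rate of the unscented transformation," *Annals of the Institute of Statistical Mathematics*, **65**, 889–912. Manuscript version dated July 22, 2011, under a different title.

Ahn, K. W., and Chan, K. S. (2014), "Approximate conditional least squares estimation of a nonlinear state-space model via an unscented Kalman filter," *Computational Statistics & Data Analysis*, **69**, 243–254.

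Carrillo, J. A., Hoffmann, F., Stuart, A. M., and Vaes, U. (2024), "The mean field ensemble Kalman filter: near-Gaussian setting," arXiv:2212.13239.

Deza, F., Busvelle, E., Gauthier, J. P., and Rakotopara, D. (1992), "High gain estimation for nonlinear systems," *Systems & Control Letters*, **18**, 295–299.

Florens-Zmirou, D. (1989), "Approximate discrete-time schemes for statistics of diffusion processes," *Statistics*, **20**, 547–557.

Ito, K., and Xiong, K. (2000), "Gaussian filters for nonlinear filtering problems," *IEEE Transactions on Automatic Control*, **45**, 910–927.

Julier, S. J., and Uhlmann, J. K. (1997), "A new extension of the Kalman filter to nonlinear systems," *Proceedings of SPIE*, **3068**, 182–193.

Kokkala, J., Solin, A., and Särkkä, S. (2016), "Sigma-point filtering and smoothing based parameter estimation in nonlinear dynamic systems," *Journal of Advances in Information Fusion*, **11**, 15–30.

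Kushner, H. J. (1984), *Approximation and Weak Convergence Methods for Random Processes*, MIT Press.

Kutoyants, Y. A. (2004), *Statistical Inference for Ergodic Diffusion Processes*, Springer.

Liptser, R. S., and Shiryaev, A. N. (2001), *Statistics of Random Processes II*, 2nd edn, Springer.

Nakakita, S. H., and Uchida, M. (2019), "Inference for ergodic diffusions plus noise," *Scandinavian Journal of Statistics*, **46**, 470–516.

Picard, J. (1991), "Efficiency of the extended Kalman filter for nonlinear systems with small noise," *SIAM Journal on Applied Mathematics*, **51**, 843–885.

## APPENDIX A. DERIVATION OF RESULTS FOR THEOREM 1

### A.1 Rescaled recursions

Put $\eta=\sqrt\delta$, $\kappa=h/\delta$ and $N=n\kappa=T/\delta$. We regard $\sqrt\kappa=\eta^{2d-1}$, $\sqrt h=\eta^{2d}$ and $D$ as polynomials in $\eta$. Define
$$X_{kh}-m_k=\eta De_k,\qquad \mathbf P_k=\eta^2DP_kD,\qquad P_k=\Pi+\eta^2\tilde P_k .$$
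We often omit the index $k$. Let $E_k$ denote expectation given $m_0$, the paths up to time $kh$, and the $v_j$ with $j<k$.

Since $D^{-1}AD=A/\delta$, $DB=B$ and $\eta CD=\sqrt\kappa\,C$, the update is
$$\begin{gathered}\iota=\sqrt\kappa\,Ce+v,\qquad K=PC^\top(R+\kappa CPC^\top)^{-1},\\ m^+=m+\eta\sqrt\kappa\,DK\iota,\qquad e^+=e-\sqrt\kappa\,K\iota,\qquad P^+=P-\kappa KCP.\end{gathered}\tag{A.1}$$
Let $L$ be the Cholesky factor of $P^+$, so that $\mathbf L=\eta DL$. For a $\mu$-filter, with $a=a(\cdot,\theta)$, define
$$\hat a=\int a(m^++\eta DLu)\,d\mu,\qquad \eta JP^+=\int a(m^++\eta DLu)(Lu)^\top d\mu,$$
$$r(x)=a(m^++\eta Dx)-\hat a-\eta Jx,\qquad \Omega=\int r(Lu)^{\otimes2}d\mu .$$
For the EKF take $\hat a=a(m^+)$, $J=\nabla a(m^+)D$ and $\Omega=0$, with the same formula for $r$. In both cases $\hat a$, $J$ and $\Omega$ are smooth and even in $\eta$ for fixed $(m^+,P^+)$.

With $F=I+\kappa A+\kappa\eta^2BJ$, the prediction step is
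$$m_{k+1}=m^++h(Am^++B\hat a),\qquad P_{k+1}=FP^+F^\top+\kappa B(\Sigma+h\Omega)B^\top,\tag{A.2}$$
$$e_{k+1}=Fe^++\kappa\eta B\{r(e^+)+a(X,\theta_0)-a(X,\theta)\}+\sqrt\kappa\,B\Sigma_0^{1/2}w+\rho.\tag{A.3}$$
Here $X=X_{kh}$, $w=h^{-1/2}(W_{(k+1)h}-W_{kh})$, and
$$\eta D\rho=\int_{kh}^{(k+1)h}\big[A(X_t-X)+B\{a(X_t,\theta_0)-a(X,\theta_0)\}\big]dt .$$

Repeated use of Itô's formula expands this integral in powers of $\sqrt h$, with a remainder of any prescribed order in every $L^q$. Each term is a smooth function of $X$, with derivatives of polynomial growth, times an iterated integral of an independent Brownian motion on $[0,1]$. The integral has order $h^{3/2}$ in the last two blocks and $h^2$ in the others. Its conditional mean has order $h^2$. Hence, both in $L^q$ and term by term,
$$\rho=O(\kappa\eta),\qquad \rho=O(\sqrt\kappa\,\eta^4),\qquad E_k\rho=O(\kappa\eta^5).\tag{A.4}$$
For $d\ge2$ the last two bounds improve by a factor $\eta^2$.

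### A.2 Moment bounds

Let $\zeta=(e,\tilde P)$. Substituting (2) into (A.1)–(A.3) gives
$$\begin{aligned}e_{k+1}-e&=\kappa(Me+\eta\Phi_1)+\sqrt\kappa\,(B\Sigma_0^{1/2}w-K_*v+\eta^2\Phi_2v)+\rho,\\ \tilde P_{k+1}-\tilde P&=\kappa(M\tilde P+\tilde PM^\top+\Phi_0+\eta\Phi_3).\end{aligned}\tag{A.5}$$
The matrix $\Phi_0(X,\vartheta)$ is $B(\partial a/\partial x^d)B^\top\Pi$ plus its transpose. For $d=1$ it also contains a term depending only on $\Sigma$.

The functions $\Phi_1,\Phi_2,\Phi_3$ are smooth in $(\eta,X,\zeta,v,\vartheta)$, and $\Phi_2$ does not involve $v$. At $\eta=0$ we have $\Phi_1=B\{a(X,\theta_0)-a(X,\theta)\}$. On $|\tilde P|\le1/\eta$, the matrices $P$ and $P^+$ stay in a compact set of positive definite matrices. All derivatives of the $\Phi_i$ therefore have polynomial growth there, uniformly in small $\eta$.

Choose $\varepsilon\in(0,1)$ so small that, when $|X|+|\zeta|\le\eta^{-\varepsilon}$, the $\Phi_i$ and $\nabla_\zeta\Phi_i$ are bounded by $\eta^{-1/2}$ times a fixed polynomial in $|v|$. Define
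$$\tau=\min\{k:|X_{kh}|+\sup_\vartheta|\zeta_k|>\eta^{-\varepsilon}\}.$$
For random sequences, $U_k=O(\varrho)$ will mean that every $\vartheta$-derivative of $U_k1_{\{k<\tau\}}/\varrho$, including that of order zero, is bounded in every $L^q$, uniformly in $k,\vartheta,\eta$. By Sobolev's inequality, the supremum over $\vartheta$ may then be taken inside the norm.

Put $\psi=-\eta^{-1}\partial_\theta e$ and $\chi=-\partial_\Sigma e$, and define
$$z=(m,\tilde P,\psi,\partial_\theta\tilde P,\chi,\partial_\Sigma\tilde P),\qquad s=(z,e).$$
We have $\partial_\theta m=\eta^2D\psi$ and $\partial_\Sigma m=\eta D\chi$. Thus $z_k$ is computed from the data, and $z_{k+1}$ is a function of $(z_k,\iota_k)$.

**Lemma 1.** *Both $s_k$ and $s_{k+1}$ are $O(1)$, and $\Pr(\tau\le n)\to0$.*

*Proof.* Let $\mathbf M$ range over a compact set of stable matrices. Then $\|(I+\kappa\mathbf M)^j\|$ decays exponentially in $\kappa j$, uniformly for small $\kappa$. Suppose that $u_{k+1}=(I+\kappa\mathbf M)u_k+\kappa\alpha_k+\sqrt\kappa\,\beta_k$, where the $\beta_k$ are martingale differences. The inequalities of Minkowski and Burkholder give, for $q\ge2$,
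$$\|u_k\|_q\le\text{const}\Big(\|u_0\|_q+\max_{j<k}\|\alpha_j\|_q+\max_{j<k}\|\beta_j\|_q\Big).\tag{A.6}$$
Apply this to (A.5) with the forcing terms multiplied by $1_{\{k<\tau\}}$. It bounds $\|\zeta_k1_{\{k\le\tau\}}\|_q$.

Now differentiate (A.5) in $\vartheta$ and use induction on the order of differentiation. The highest derivative satisfies a recursion with the same stable linear part. Its other occurrences have coefficients bounded by $\eta^{1/2}$ times a polynomial in $|v_k|$. Since $v_k$ is independent of the past, these terms are absorbed into the left side of (A.6), after maximizing over time. The remaining terms are bounded in $L^q$ by induction and Hölder's inequality.

In the first line of (A.5), every term that depends on $\theta$, other than $Me$, carries a factor $\eta$. Also $\partial_\theta e_0=0$. So (A.6) bounds $\psi$ and its derivatives as well.

Finally, the inequalities of Sobolev and Markov give $\Pr(\tau=k)\le\text{const}\cdot\eta^{\varepsilon q}$ for every $q$. Sum over $k\le n$ and use Condition 4. □

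To meet Condition 5, run $m_{k+1}=(I+hA)m_k+\sqrt h\,DK_*\iota_k$ from zero for one time unit, with any fixed $\Sigma$. The initial normalized error is polynomial in $1/\delta$ and is damped exponentially in $1/\delta$. The forcing is bounded by (A.6).

From now on, sums are stopped at $\tau$. This changes them only on an event of vanishing probability. Write $\langle U\rangle=n^{-1}\sum_{k<n}U(s_k)$.

### A.3 Expansion of one step

Call all coordinates of $s$ other than $m$ *fast*. Let $\mathcal P$ be the space of polynomials in the fast coordinates whose coefficients are smooth in $(m,\vartheta)$, with derivatives of polynomial growth.

**Lemma 2.** *There are operators $\mathcal G_j$ on $\mathcal P$ such that, for every $V\in\mathcal P$ and every $l$,*
$$V(s_{k+1})-V(s_k)=\kappa\sum_{j<l}\eta^j\mathcal G_jV(s_k)+\sqrt\kappa\,\xi_k(V)+O(\kappa\eta^l),$$
*where the $\xi_k(V)$ are martingale differences and*
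$$\xi_k(V)=\nabla_eV\,(B\Sigma_0^{1/2}w-K_*v)+\nabla_\chi V\cdot(\partial_\Sigma K_*)v+O(\eta).$$
*For fixed $m$, the operator $\mathcal G_0$ generates the linear system*
$$\begin{aligned}de&=Me\,dt+B\Sigma_0^{1/2}dW-K_*d\tilde W,& d\chi&=M\chi\,dt+\partial_\Sigma K_*(Ce\,dt+d\tilde W),\\ d\psi&=\{M\psi+B\dot a(m)\}dt,& d\tilde P&=\{M\tilde P+\tilde PM^\top+\Phi_0(m,\vartheta)\}dt,\end{aligned}\tag{A.7}$$
*together with the $\vartheta$-derivatives of the last equation. Here $\tilde W$ is an independent Brownian motion with covariance $R$.*

*Proof.* Use (A.1), (A.2), (A.5) and their first derivatives in $\vartheta$. Insert the expansion of $\rho$ and the identity $X=m+\eta De$. Up to a remainder of arbitrary order, this gives $s_{k+1}-s_k=\sqrt\kappa\,\alpha+\kappa\beta$, where $\alpha$ is linear in $(w,v)$ and both $\alpha$ and $\beta$ are smooth at $\eta=0$.

Nonpolynomial functions are evaluated only at points $m+O(\eta)$ and $\Pi+O(\eta^2)$. So all Taylor coefficients in $\eta$ are polynomial in the fast coordinates and the noise.

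Expand $V(s_{k+1})$ and apply $E_k$. The only term without a factor $\kappa$ is linear in $\alpha$ and has mean zero. Lemma 1 bounds the remainders. Setting $\eta=0$ in $\alpha$ and $\beta$ gives (A.7) and the leading term of $\xi_k$. □

Write $\mathcal G=\sum_j\eta^j\mathcal G_j$, acting on formal power series in $\eta$ with coefficients in $\mathcal P$. For such series, $O(\eta^j)$ means that the lower coefficients vanish. A series is truncated after $\eta^6$ whenever it is evaluated on data.

The drift matrix of (A.7) is block triangular and stable. The system therefore has a unique invariant Gaussian law, which may be degenerate. Let $\bar U(m,\vartheta)$ be the mean of $U$ under this law. For $U\in\mathcal P$, the function
$$V=\int_0^\infty(\exp(t\mathcal G_0)U-\bar U)\,dt$$
belongs to $\mathcal P$ and solves $U+\mathcal G_0V=\bar U$. Applying this successively to each power of $\eta$ gives the following fact.

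**(P)** For each series $U=\eta^jU_j+\cdots$, there are a series $V=O(\eta^j)$ and a series $g=\eta^j\bar U_j+\cdots$ depending only on $(m,\vartheta)$ such that $U+\mathcal GV=g$.

Whenever $U+\mathcal GV=g$, summing the identity of Lemma 2 gives
$$\langle U\rangle=\langle g\rangle+(Nn)^{-1/2}\sum_k\xi_k(V)+O_p(N^{-1}+\eta^7).\tag{A.8}$$
The martingale term is $O_p(N^{-1/2})$. Since $m_k=X_{kh}+O(\eta)$, ergodicity and mean-square continuity of $X$ then give
$$\langle U\rangle\to\pi(\bar U)\quad\text{in probability},\qquad U\in\mathcal P.\tag{A.9}$$
Both (A.8) and (A.9) hold uniformly in $\vartheta$, also after differentiation in $\vartheta$.

The recursions are invariant under
$$(\eta,e,\chi)\mapsto(-\eta,-e,-\chi).\tag{A.10}$$
We call a series even or odd according to its behavior under this map. The operator $\mathcal G$ and the construction in (P) preserve parity.

### A.4 A model for which the filter is exact

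Keep the recursion for $z$, but replace (A.3) by
$$e_{k+1}=Fe^++\sqrt\kappa\,Bw^\circ,\tag{A.11}$$
where $w^\circ$ is conditionally $N(0,\Sigma+h\Omega)$. Only polynomials in $w^\circ$ are integrated. We define these integrals by the Gaussian moment formulas, so $\Sigma+h\Omega$ need not be positive.

Let $\mathcal G^\circ$ be the resulting series of operators. It preserves parity, and $\mathcal G_0^\circ$ generates (A.7) with $\Sigma$ in place of $\Sigma_0$.

Let $\mathcal N$ integrate $e$ against $N(0,\Pi+\eta^2\tilde P)$, and let $\mathcal N_0$ be its value at $\eta=0$. Call $U$ *centered* if $\mathcal NU=0$.

**Lemma 3.** *For every centered series $U=O(\eta^j)$ there is a centered series $V=O(\eta^j)$ with $U+\mathcal G^\circ V=0$. The construction preserves parity.*

*Proof.* If $e\sim N(0,P)$, then (A.1) makes $e^+\sim N(0,P^+)$ independent of $\iota$. The quantities $z_{k+1}$, $F$ and $\Omega$ are functions of $(z,\iota)$. By (A.2) and (A.11), $e_{k+1}$ is $N(0,P_{k+1})$ given $\iota$. Therefore $\mathcal N\mathcal G^\circ=\mathcal N\mathcal G^\circ\mathcal N$, and $\mathcal G^\circ$ preserves centered series.

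In particular, $\mathcal G_0^\circ$ preserves $\ker\mathcal N_0$. It does not raise total degree, so its semigroup preserves this kernel too. The leading coefficient $U_j$ lies in the kernel. Hence so does the limit of $\exp(t\mathcal G_0^\circ)U_j$. This limit does not depend on $e$, so it is zero.

Put $V_j=\int_0^\infty\exp(t\mathcal G_0^\circ)U_j\,dt$. Then $U_j+\mathcal G_0^\circ V_j=0$ and $\mathcal NV_j=O(\eta^2)$. Consequently $U+\eta^j\mathcal G^\circ(V_j-\mathcal NV_j)$ is centered and $O(\eta^{j+1})$. Iterate. □

We now compare (A.3) with (A.11), using (A.4). If $\Sigma=\Sigma_0$, then
$$(\mathcal G-\mathcal G^\circ)V=\eta\,\nabla_eV\,B\{a(m,\theta_0)-a(m,\theta)\}+O(\eta^2).\tag{A.12}$$
If $\vartheta=\vartheta_0$, write $r(e^+)=\eta^2r_2+O(\eta^3)$. Then
$$(\mathcal G-\mathcal G^\circ)V=\eta^3\,\nabla_eV\,Br_2+O(\eta^4).\tag{A.13}$$
For the EKF, $r_2=\frac12\partial^2_{x^d}a(m)[e^d,e^d]$. For a $\mu$-filter, $\varphi(m)$ is subtracted from this expression. Thus
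$$\mathcal N_0r_2=\varphi\ \text{ for the EKF},\qquad \mathcal N_0r_2=0\ \text{ for a $\mu$-filter}.\tag{A.14}$$

### A.5 The estimating functions

Define $S^\theta=-T^{-1}\partial_\theta L_n$ and $S^\Sigma=-N^{-1}\partial_\Sigma L_n$. Put
$$U^\theta=\psi^\top C^\top R^{-1}Ce,\qquad U^\Sigma=\chi^\top C^\top R^{-1}Ce .$$
By (A.1),
$$\eta S^\theta=\langle U^\theta\rangle+(Nn)^{-1/2}\sum_k\psi^\top C^\top R^{-1}v,\qquad S^\Sigma=\langle U^\Sigma\rangle+(Nn)^{-1/2}\sum_k\chi^\top C^\top R^{-1}v .$$
Both $U^\theta$ and $U^\Sigma$ are centered. The first is odd and the second is even.

For either choice of $U$, make the following construction.

1. Use Lemma 3 to solve $U+\mathcal G^\circ V=0$, and put $Y=(\mathcal G-\mathcal G^\circ)V$.
2. Use Lemma 3 to solve $Y-\mathcal NY+\mathcal G^\circ V^{(1)}=0$.
3. Apply (P) to $\mathcal NY+(\mathcal G-\mathcal G^\circ)V^{(1)}$, obtaining $V^{(2)}$ and $g$.

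Adding the equations gives $U+\mathcal G(V+V^{(1)}+V^{(2)})=g$. By parity, $g^\theta$ contains only odd powers of $\eta$, and $g^\Sigma$ only even powers. Hence (A.8) gives
$$\begin{aligned}S^\theta&=\langle g_1^\theta+\delta g_3^\theta+\delta^2g_5^\theta\rangle+T^{-1/2}\tilde Z_n+O_p(\eta/T+\delta^3),\\ S^\Sigma&=\langle g_0^\Sigma+\delta g_2^\Sigma+\delta^2g_4^\Sigma\rangle+O_p(N^{-1/2}+\delta^3).\end{aligned}\tag{A.15}$$
Here $\tilde Z_n=O_p(1)$ collects the martingale terms. The bounds are uniform in $\vartheta$, also after differentiation.

At $\vartheta_0$, (A.13) shows that $Y$, $V^{(1)}$ and $V^{(2)}$ are $O(\eta^3)$. It also shows that
$$\text{the input to step 3 is }\ \mathcal NY+O(\eta^6).\tag{A.16}$$
In particular, $g_0^\Sigma=g_2^\Sigma=g_1^\theta=0$ at $\vartheta_0$.

*The drift coordinates.* Functions that do not involve $(\chi,\partial_\Sigma\tilde P)$ form a subspace preserved by all our operators. The construction for $U^\theta$ stays in this subspace.

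Under (A.7), $\psi$ evolves deterministically toward $\psi_*=-M^{-1}B\dot a(m)$. The leading coefficient of $V$ is therefore
$$V_0=\int_0^\infty\{\psi_*+\exp(tM)(\psi-\psi_*)\}^\top C^\top R^{-1}C\exp(tM)\,e\;dt ,$$
which is linear in $e$.

Put $K_d=B^\top K_*$. Since $B^\top A=0$, equation (2) and the definition of $M$ give
$$\Sigma=K_dRK_d^\top,\qquad CM^{-1}=-K_d^{-1}B^\top.\tag{A.17}$$
Hence, at $\psi=\psi_*$,
$$C\psi_*=K_d^{-1}\dot a,\qquad V_0=\dot a^\top\Sigma^{-1}e^d.\tag{A.18}$$
For $\Sigma=\Sigma_0$, (A.12) now gives
$$g_1^\theta=\dot a(m,\theta)^\top\Sigma_0^{-1}\{a(m,\theta_0)-a(m,\theta)\}.\tag{A.19}$$

At $\vartheta_0$, the series $\mathcal NY$ is odd and involves neither $e$ nor $\chi$. It thus has no $\eta^4$ term, and (A.13) yields
$$\mathcal NY=\eta^3\,\nabla_eV_0\,B\,\mathcal N_0r_2+O(\eta^5).$$
By (A.14), (A.16) and (A.18), at $\vartheta_0$ we obtain
$$g_3^\theta=\dot a^\top\Sigma_0^{-1}\varphi\ \text{ for the EKF},\qquad g_3^\theta=0\ \text{ for a $\mu$-filter}.\tag{A.20}$$

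Still at $\vartheta_0$, Lemma 2 gives
$$\tilde Z_n=n^{-1/2}\sum_k\{\psi^\top C^\top R^{-1}v+\nabla_eV_0(B\Sigma_0^{1/2}w-K_*v)\}+o_p(1).$$
By (A.9), $\langle|\psi-\psi_*|^2\rangle\to0$. Replacing $\psi$ by $\psi_*$ therefore changes the sum by a martingale whose predictable variation tends to zero. After this replacement, the two terms in $v$ cancel by (A.17) and (A.18). What remains is $n^{-1/2}\sum_k\dot a(m_k)^\top\Sigma_0^{-1/2}w_k$. The Itô isometry gives
$$\tilde Z_n(\vartheta_0)=Z_T+o_p(1).\tag{A.21}$$

*The diffusion coordinates.* Let $\mathcal L(\Sigma)$ be the mean of $\frac12e^\top C^\top R^{-1}Ce$ in the stationary system (A.7). In that system $\chi=-\partial_\Sigma e$, so $g_0^\Sigma=\bar U^\Sigma=-\partial_\Sigma\mathcal L$.

Subtracting (2) at $\Sigma_0$ from the Lyapunov equation for the covariance of $e$ gives
$$\mathcal L(\Sigma)-\mathcal L(\Sigma_0)=\frac12\int_0^\infty\big\|R^{-1/2}C\exp(tM)\{K_*(\Sigma)-K_*(\Sigma_0)\}R^{1/2}\big\|_F^2\,dt .$$
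By observability of $(C,M)$ and (A.17), this is at least a positive constant times $\|\Sigma-\Sigma_0\|^2$. Thus $\Sigma_0$ is the unique minimizer, and the Hessian $\mathcal J$ of $\mathcal L$ at $\Sigma_0$ is positive definite.

### A.6 Completion of the proof

Integrate (A.15) along segments and use (A.9). First, $N^{-1}\{L_n(\vartheta)-L_n(\vartheta_0)\}$ converges uniformly in probability to $\mathcal L(\Sigma)-\mathcal L(\Sigma_0)$. Hence $\hat\Sigma\to\Sigma_0$.

Next, $T^{-1}\{L_n(\theta,\Sigma)-L_n(\theta_0,\Sigma)\}$ converges uniformly to a continuous function of $(\theta,\Sigma)$. By (A.19), its value at $\Sigma_0$ is
$$\tfrac12\pi\big(|\Sigma_0^{-1/2}\{a(\cdot,\theta)-a(\cdot,\theta_0)\}|^2\big).$$
Condition 3 gives $\hat\theta\to\theta_0$. Both estimating functions therefore vanish at the estimator with probability tending to one.

Along the segment from $\vartheta_0$ to the estimator, $\partial_\theta S^\theta\to-\mathcal I$, $\partial_\Sigma S^\Sigma\to-\mathcal J$, and $\partial_\Sigma S^\theta$ tends to a constant matrix $\mathcal C$. Equality of mixed derivatives gives $\partial_\theta S^\Sigma=\delta(\partial_\Sigma S^\theta)^\top=O_p(\delta)$. Thus
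$$\begin{aligned}\{\mathcal I+o_p(1)\}(\hat\theta-\theta_0)&=S^\theta(\vartheta_0)+\{\mathcal C+o_p(1)\}(\hat\Sigma-\Sigma_0),\\ \{\mathcal J+o_p(1)\}(\hat\Sigma-\Sigma_0)&=\delta^2\{\pi(g_4^\Sigma)+o_p(1)\}+O_p(N^{-1/2}+\delta|\hat\theta-\theta_0|).\end{aligned}$$
Since $N^{-1/2}=\eta T^{-1/2}$, substituting (A.15), (A.20) and (A.21) proves the theorem, with
$$b_\mu=\mathcal I^{-1}\{\pi(g_5^\theta)+\mathcal C\mathcal J^{-1}\pi(g_4^\Sigma)\}.$$
If $\Sigma_0$ is known, only the first equation is needed, and $b_\mu=\mathcal I^{-1}\pi(g_5^\theta)$. □

## APPENDIX B. DERIVATION OF RESULTS FOR THEOREM 2

We work at $\vartheta_0$ with one coordinate of $\theta$ at a time. Drop $(\chi,\partial_\Sigma\tilde P)$ and write $\dot P=\partial_\theta\tilde P$. Under (A.7), $z$ then converges to a deterministic equilibrium $z_*(m)$. By (A.16), $g_5^\theta$ is the coefficient of $\eta^5$ in $\mathcal NY$, evaluated at $z_*(m)$.

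### B.1 The terms of highest degree in $V$

Put $\bar e=\eta e$. The recursion for $z$ depends on $e$ only through $\eta\sqrt\kappa\,\iota=\kappa C\bar e+\eta\sqrt\kappa\,v$. For example,
$$\psi^+=\psi-\kappa KC\psi+(\eta^{-2}\partial_\theta K)\,\eta\sqrt\kappa\,\iota .$$
In the variables $(z,\bar e)$, the chain defined by (A.11) is therefore smooth at $\eta=0$, and every noise term carries a factor $\eta\sqrt\kappa$. Its limiting generator $\mathcal T$ is that of the ordinary differential equations
$$\begin{aligned}\frac{d\bar e}{dt}&=M\bar e,&\frac{d\psi}{dt}&=M\psi+B\dot a(m)+\dot PC^\top C\bar e,\\ \frac{dm^d}{dt}&=K_dC\bar e,&\frac{d\dot P}{dt}&=M\dot P+\dot PM^\top+\dot a'(m)(BB^\top\Pi+\Pi BB^\top).\end{aligned}\tag{B.1}$$
The other coordinates of $m$ are constant, and $\tilde P$ follows (A.7).

Returning to the variable $e$, smoothness in $(\eta,\bar e)$ shows that $\mathcal G_j^\circ$ raises the degree in $e$ by at most $j$. The construction in Lemma 3 then shows that the coefficient $V_j$ of $\eta^j$ in $V$ has degree at most $j+1$ in $e$.

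Let $H_j$ be the homogeneous part of $V_j$ of that degree, and put $H=H_0+H_1+H_2$. The terms of highest degree in $U^\theta+\mathcal G^\circ V=0$ give
$$\mathcal TH=-\psi^\top C^\top C\bar e+O(|\bar e|^4).$$
Integrate this along the solution of (B.1) that starts at $(z_*,\bar e)$. With $\iota(t)=C\exp(tM)\bar e\,1_{\{t>0\}}$, we obtain
$$H(z_*,\bar e)=\int\psi^\top C^\top\iota\,dt+O(|\bar e|^4).$$

Extend $m,\psi,\dot P$ as constants to $t<0$. Their equations then hold on the whole line, with $\iota$ in place of $C\bar e$. Define
$$\ell(t)=\int_t^\infty\exp\{(u-t)M^\top\}C^\top\iota(u)\,du,\qquad\alpha=B^\top\Pi\ell,\qquad\beta=B^\top\ell .$$
Then $C^\top\iota=-d\ell/dt-M^\top\ell$, and $\ell$ decays exponentially at both ends of the line. Two integrations by parts give
$$\int\psi^\top C^\top\iota=\int\beta\,\dot a(m)+\int\ell^\top\dot PC^\top\iota,$$
$$\int\ell^\top\dot PC^\top\iota=\frac12\int\ell^\top\Big(\frac{d\dot P}{dt}-M\dot P-\dot PM^\top\Big)\ell=\int\dot a'(m)\,\alpha\beta .$$

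Equation (2) gives $-\Pi M^\top=A\Pi+BB^\top$, and hence $d(m^d+\alpha)/dt=\beta$. By (A.17), $m^d+\alpha$ runs from $m^d(0)$ to $m^d(0)+\bar e^d$. Also,
$$\dot a(m)+\dot a'(m)\alpha=\dot a(m+B\alpha)-\tfrac12\dot a''(m)\alpha^2+O(|\alpha|^3).$$
The product $\beta\,\dot a(m+B\alpha)$ is an exact derivative. Comparing powers of $\bar e$, we find that at $z_*$
$$H_0=\dot a\,e^d,\qquad H_1=\tfrac12\dot a'(e^d)^2,\qquad H_2=\dot a''\Big\{\tfrac16(e^d)^3-\tfrac12\int\alpha^2\beta\,dt\Big\},\tag{B.2}$$
where $\alpha$ and $\beta$ are now formed from the initial vector $e$.

### B.2 The coefficient of $\eta^5$

Compare (A.3) with (A.11), averaging over $e\sim N(0,P)$ and the noise. The term $h\Omega$ and the terms quadratic in $r$ contribute $O(\eta^8)$. Apart from these and the terms involving $\rho$, the series $\mathcal NY$ equals
$$\eta\,E\big\{r(e^+)\,\partial_{e^d}V(z_{k+1},Fe^++\sqrt\kappa\,Bw)\big\}.$$

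Given $\iota$, the vector $e^+$ is $N(0,P^+)$, and the rule matches its moments through order three. Taylor expansion, as in Lemma 1 of Ahn and Chan's 2011 manuscript, gives
$$E(r\mid\iota)=\frac{\eta^4\Delta_\mu a''''}{24}+O(\eta^5),\qquad E\{r\,(e^+)^d\mid\iota\}=\frac{\eta^3\Delta_\mu a'''}{6}+O(\eta^4).$$
The other entries of $E(re^+\mid\iota)$ are $O(\eta^3)$. By (B.2), $V_0$ and $V_1$ thus contribute $\Delta_\mu(\dot aa''''/24+\dot a'a'''/6)$ to $g_5^\theta$.

By Gaussian integration by parts, $V_2$ contributes
$$\tfrac12a''\,\mathcal N_0\big[\{(e^d)^2-\Pi_d\}\partial_{e^d}V_2\big]=\tfrac12a''\,\nabla_e^3H_2[B,\Pi B,\Pi B]=\Lambda_d\,\dot a''a'',$$
where
$$\Lambda_d=\tfrac12(\Pi_d^2-I_d),\qquad I_d=\int(\alpha_2^2\beta_1+2\alpha_1\alpha_2\beta_2)\,dt.\tag{B.3}$$
The subscripts 1 and 2 on $\alpha,\beta$ refer to the initial vectors $B$ and $\Pi B$. For $d=1$ all four functions equal $\exp(-|t|)/2$. This gives $I_1=1/4$ and $\Lambda_1=3/8$.

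For $d\ge2$, the improved form of (A.4) shows that $\rho$ does not contribute at order $\eta^5$. For $d=1$, Itô's formula gives
$$\kappa^{-1}E_k\rho=\tfrac12\eta^5(aa'+\tfrac12a'')+O(\eta^6),\qquad \kappa^{-1}E_k(\sqrt\kappa\,w\rho)=\tfrac12\eta^4a'+O(\eta^5).$$
By (B.2), the contribution to $g_5^\theta$ is $\frac12\dot a(aa'+\frac12a'')+\frac12\dot a'a'$. Stationarity gives $\pi(au+u'/2)=0$ for $u=\dot aa'$. The mean of this contribution is therefore $\pi(\dot a'a')/4$. This proves (3).

### B.3 Positivity of $\Lambda_d$

For real $\omega$, let $G=(i\omega I-M)^{-1}$, $f_1=CGB$ and $f_2=CG\Pi B$. The Fourier transforms of $\alpha_j$ and $\beta_j$ are $\bar f_2f_j$ and $\bar f_1f_j$, where bars now denote complex conjugates.

Let $\iint$ denote integration over $\omega_1+\omega_2+\omega_3=0$ against $d\omega_1d\omega_2/(2\pi)^2$. In a tensor product, the $j$th factor is evaluated at $\omega_j$. Parseval's identity and symmetry give
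$$3I_d=\iint|f_1\otimes f_2\otimes f_2+f_2\otimes f_1\otimes f_2+f_2\otimes f_2\otimes f_1|^2 .$$

Define row vectors in $\mathbb C^2$ by
$$\mathsf n=(CGB,\ 1-CGK_*),\qquad \mathsf u=(B^\top GB,\ -B^\top GK_*),\qquad\mathsf o=(1,0).$$
Equation (2) implies $G(BB^\top+K_*K_*^\top)G^*=G\Pi+\Pi G^*$. It follows that
$$|\mathsf n|=1,\qquad\mathsf n\mathsf o^*=f_1,\qquad\mathsf n\mathsf u^*=f_2,\qquad\frac1{2\pi}\int|\mathsf u|^2d\omega=\Pi_d .$$

Put $\Xi=\mathsf o\otimes\mathsf u\otimes\mathsf u+\mathsf u\otimes\mathsf o\otimes\mathsf u+\mathsf u\otimes\mathsf u\otimes\mathsf o$. By the Cauchy–Schwarz inequality,
$$3I_d=\iint|(\mathsf n\otimes\mathsf n\otimes\mathsf n)\,\Xi^*|^2\le\iint|\Xi|^2=3\Pi_d^2 .$$
The cross terms in the last integral vanish. Indeed, $B^\top GB$ and its conjugate are Fourier transforms of functions supported on opposite half-lines.

Equality would force $\Xi$ to be a multiple of $\mathsf n\otimes\mathsf n\otimes\mathsf n$ almost everywhere. The $(2,2,2)$ entry of $\Xi$ is zero. The same entry of $\mathsf n\otimes\mathsf n\otimes\mathsf n$ is nonzero almost everywhere, because $1-CGK_*$ is a rational function tending to one. Equality would thus give $\Xi=0$, contradicting $\Pi_d>0$. Hence $I_d<\Pi_d^2$ and $\Lambda_d>0$. □

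## APPENDIX C. DERIVATION OF RESULTS FOR THEOREM 4

For either filter, $\Gamma=\langle ee^\top\rangle\to\Pi$ by (A.9).

Now let unmarked variables belong to the $\mu$-filter, and write those of the EKF as
$$e^E=e+\eta^3\nu,\qquad P^E=P+\eta^4Q,\qquad m^E=m-\eta^4D\nu .$$
Then $\nu_0=0$ and $Q_0=0$. As functions of these variables,
$$\hat a-\hat a^E=\eta^2\varphi+O(\eta^3),\qquad J-J^E=O(\eta^2),\qquad K-K^E=O(\eta^4).$$
Subtracting the two versions of (A.1)–(A.3) gives
$$\begin{aligned}\nu_{k+1}-\nu&=\kappa\{M\nu+B\varphi(X)+\eta\Phi_4\}+\sqrt\kappa\,\eta\Phi_5v,\\ Q_{k+1}-Q&=\kappa\{MQ+QM^\top+\Phi_6(X)+\eta\Phi_7\}.\end{aligned}$$
The new functions have the regularity stated after (A.5), and $\Phi_5$ does not involve $v$.

Append $(\nu,Q)$ to both $\zeta$ and $z$. These coordinates have stable linear parts, are updated from $(z,\iota)$ alone, and are unchanged by (A.10). The proofs of Lemmas 1–3 therefore apply to the enlarged state. Under $\mathcal G_0$, the vector $\nu$ evolves deterministically toward $-M^{-1}B\varphi(m)$. So (A.9) gives
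$$\langle\nu\nu^\top\rangle\to\pi\{(M^{-1}B\varphi)^{\otimes2}\}.$$

Apply the construction of Section A.5 to $U=\nu e^\top$. This function is centered and odd, and its $V_0$ is linear in $e$. The argument for (A.20) gives $g=O(\eta^5)$. By (A.8),
$$\langle\nu e^\top\rangle=O_p(\eta^5+N^{-1/2}).$$
This is $o_p(\eta^3)$, because $N\eta^6=Th^{1/d}\to\infty$. The theorem now follows from
$$\Gamma_E-\Gamma_\mu=\eta^6\langle\nu\nu^\top\rangle+\eta^3\langle\nu e^\top+e\nu^\top\rangle .\qquad\square$$
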